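# How far can the interpretability of Gaussian kernel learning be improved

Claude

*Autonomous unpublished manuscript*

**Abstract**: Zhao et al. measure the interpretability of a kernel machine by the variance of its difference from a given interpretation function, and add this distance to the training objective. In this paper, the limit of that approach is determined for the Gaussian kernel of fixed width and every nonconstant polynomial interpretation function, in every dimension $d$. Put $N=(d!\,m)^{1/d}$. With $m$ independent inputs, the smallest distance that a kernel expansion can reach is $\exp(-(1+o(1))N\log N)$. With the best possible $m$ inputs, it is $\exp(-2^{1-1/d}N\log N+O(N))$. The learning framework attains both rates. Choosing the inputs therefore saves an asymptotic factor of exactly $2^{d-1}$ in sample size. The optimal inputs come from a difference formula for the iterated Laplacian $\Delta^s$ with $(2+o(1))s^d/d!$ nodes, and this number is proved to be asymptotically minimal.

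## 1. Introduction

A prediction model is easier to trust when it agrees with a law that an expert can read, such as a linear or polynomial relation between the attributes. A kernel machine is built from bumps centred at its training inputs, so it can generally follow such a law only approximately.

Zhao et al. [1] made this agreement quantitative. They defined an interpretation distance between the prediction model and an interpretation function $P$, and added it to Tikhonov regularization. Their main concern is the case in which $P$ lies outside the kernel space. Their error estimates are upper bounds, whose sample terms decay no faster than $1/m$. Their experiments use the Gaussian kernel, and two of their four benchmark functions are polynomials.

The Gaussian kernel space contains no nonzero polynomial [2–4], and Xu and Stein [5] studied the growth of the norm of interpolants of monomials on an interval. Quantitative error estimates are of two kinds.

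- **Given centres.** Rieger and Zwicknagl [6] proved superexponential upper bounds in terms of the fill distance, without sharp constants. Karvonen and Suzuki [7] showed that on an interval the worst-case error over the unit ball is $(m!)^{-1/2}$ up to exponential factors, wherever the centres lie. Karvonen and Oates [8] treat tensor grids.
- **Free centres.** Ma, Wu and Yang [9] studied positive Gaussian mixtures on the line, and [10] gives sharp univariate results when the widths are also free.

To our knowledge, the exact exponent for signed expansions with optimally placed centres has not been found in any dimension $d\ge2$.

How small can the interpretation distance be after $m$ samples? Can another loss or another choice of coefficients beat the framework of [1]? Does it help to choose the inputs? This paper answers these questions at the level of the leading constant in the exponent. No choice of coefficients beats the framework. Choosing the inputs multiplies the exponent by exactly $2^{1-1/d}$, a gain that is absent in dimension one.

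Several tools are borrowed. Squaring a polynomial that vanishes at the nodes is the classical lower bound argument for cubature [11]. Cutoffs made by repeated convolution are in [12]. Our commuting operators are those of the Gelfand–Tsetlin basis of spherical harmonics [13]. The lower bound in Theorem 2 is a standard apolarity count; see [14, 15] for related work on powers of quadratic forms. The limit of clustered centres is due to de Boor and Ron [16] and Schaback [17]. The vertex count in Lemma 4 is a sample compression argument [18]. The main new steps are the use of the sphere operators to construct a difference formula, and the lower bound that matches it.

Sections 2 and 3 give the framework and the basic estimates. Sections 4 and 5 state the results, and Section 6 proves them.

## 2. Learning framework of interpretable kernel learning

Suppose $X\subset\mathbb R^d$ is compact and $\nu$ is a probability measure on $X$. We assume that $\nu$ dominates a positive multiple of Lebesgue measure on some cube in $X$. After a translation, this cube is $J=[-a,a]^d$ with $0<a\le1$, and $X\subset\{|x|\le R\}$ with $R\ge1$.

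The kernel is $K_t(x)=e^{-|x-t|^2/2}$, and its Hilbert space is $\mathcal H_K$. Any other fixed width reduces to this one by scaling. The interpretation function $P$ is a polynomial of degree $q\ge1$. The interpretation distance is

$$\mathcal E^P(f)=\int\big(f-P-\mu^P(f)\big)^2d\nu,\qquad \mu^P(f)=\int(f-P)\,d\nu.\tag{1}$$

The centring $\int|f-P|\,d\nu$ also appears in [1]. It adds $4(\int(f-P)_-\,d\nu)^2$ to (1), so our lower bounds hold for that version too. The proof of Lemma 1 covers the upper bounds.

Given distinct inputs $\mathbf x=(x_1,\dots,x_m)$, uniformly bounded labels $y_i$ and $0<\lambda\le1$, the framework is

$$f_\tau=\operatorname*{argmin}_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2+\tau\,\mathcal E^P_{\mathbf x}(f)\Big\}.\tag{2}$$

Here $\mathcal E^P_{\mathbf x}$ is (1) for the empirical measure, and $\tau$ is the weight given to interpretability. By the representer theorem, $f_\tau$ is a combination of the $K_{x_i}$. Its interpretation distance is therefore at least

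$$\mathcal F(\mathbf x)=\inf_{c\in\mathbb R^m}\mathcal E^P\Big(\sum_{i=1}^mc_iK_{x_i}\Big).$$

A bias term does not change (1), so this lower limit also applies to support vector machines with a bias.

Throughout, $N=(d!\,m)^{1/d}$ and $m$ is sufficiently large. Constants $C\ge1$ may change from line to line. They may depend on $d,X,\nu,P$ and the label bound, but not on $m$, the centres or the coefficients.

Let $Iu$ be the unique combination of the $K_{x_i}$ that agrees with $u$ at the inputs. It is the interpolant of least norm.

**Lemma 1.** As $\tau\to\infty$, $f_\tau$ converges to a function $f_\infty$, and

$$\mathcal E^P(f_\infty)^{1/2}\le C\,(1+\|IP\|_K)\Big(\sup_X|P-IP|+\sup_X|1-I1|\Big).$$

**Proof:** Comparison with $IP$ bounds the minimum in (2) by $C+\|IP\|_K^2$. So the $f_\tau$ stay bounded in a finite-dimensional space. Every limit point minimizes the first two terms of (2) subject to $\mathcal E^P_{\mathbf x}(f)=0$, and this minimizer is unique by strict convexity.

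The constraint gives $f_\infty=I(P+b)$ for a constant $b$. The bound on the first term of (2) gives $|b|\le C(1+\|IP\|_K)$. Finally, $\mathcal E^P(f_\infty)\le\sup_X|f_\infty-P-b|^2$. For the other centring, the constraint also forces $b\ge0$, and the last inequality holds with a factor 5. □

## 3. Interpretability of a kernel expansion

### 3.1 Polynomials and the Gaussian basis

Let $\Pi_n$ be the space of polynomials of total degree at most $n$. Its dimension satisfies

$$D_n=\binom{n+d}{d}\ge\frac{(n+1)^d}{d!}.\tag{3}$$

Write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. Then $\|p_1p_2\|\le\|p_1\|\|p_2\|$.

**Lemma 2.** Suppose $\mu$ is a compactly supported probability measure with bounded density. There is $A\ge1$ such that for all $n\ge1$, $p\in\Pi_n$ and $0<\delta\le1$,

$$\mu\{x:|p(x)|<(\delta/A)^n\|p\|\}\le\delta.$$

**Proof:** Take a cube $B$ containing $[-1,1]^d$ and the support of $\mu$. Expansion in products of Chebyshev polynomials gives $\|p\|\le C^n\sup_B|p|$. The Brudnyi–Ganzburg inequality [19] states that

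$$\sup_B|p|\le(4d|B|/|E|)^n\sup_E|p|$$

for every measurable $E\subset B$ of positive volume. If $\mu(E)>\delta$, then $|E|\ge\delta/C$, so $\|p\|\le(C/\delta)^n\sup_E|p|$. For large $A$, the part of the stated sublevel set lying in $B$ cannot be such an $E$. □

The functions $\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_K$ [2]. For a series $u=\sum a_\alpha(u)\phi_\alpha$, put

$$u_{(k)}=\sum_{|\alpha|=k}a_\alpha(u)\phi_\alpha,\qquad T_nu=\sum_{k\le n}u_{(k)},\qquad \|u\|_*=\sup_k2^{-k}\|u_{(k)}\|_K.$$

Since $\sum_{|\alpha|=k}\phi_\alpha(x)^2\le|x|^{2k}/k!$, for $n\ge1$ we have

$$\sup_X|u-T_nu|\le\|u\|_*\sum_{k>n}\frac{(2R)^k}{\sqrt{k!}}\le\frac{C^n\|u\|_*}{\sqrt{n!}}.\tag{4}$$

Let $Z$ be a standard Gaussian vector. For $Q\in\{P,1\}$ put $\widetilde Q=e^{-\Delta/2}Q$. This polynomial has the same leading terms as $Q$, and $\mathbb E\,\widetilde Q(x+Z)=Q(x)$. Hence

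$$e^{|x|^2/2}Q(x)=\mathbb E\big[\widetilde Q(Z)e^{x\cdot Z}\big]=\widetilde Q(\partial)\,e^{|x|^2/2}.\tag{5}$$

So $a_\alpha(Q)=\mathbb E[\widetilde Q(Z)Z^\alpha]/\sqrt{\alpha!}$. Using $0\le\mathbb EZ^\alpha\le\sqrt{\alpha!}$, we get

$$|a_\alpha(Q)|\le C(1+|\alpha|)^{q/2},\qquad\|Q\|_*\le C,\qquad\|T_nQ\|_K\le Cn^{(q+d)/2}.\tag{6}$$

### 3.2 A necessary condition for a small interpretation distance

The next lemma shows that the centres of an interpretable expansion carry an approximate cubature formula. Fix $f=\sum c_iK_{x_i}$, with arbitrary centres in $\mathbb R^d$, and put

$$\varepsilon=\mathcal E^P(f)^{1/2},\qquad g=\widetilde P+\mu^P(f),\qquad w_i=c_ie^{-|x_i|^2/2}.$$

Given an integer $k\ge q$, write $r^\sharp(x)=r(\sqrt k\,x)$ and $\Gamma=\|g^\sharp\|$. Since $P$ is nonconstant, $\Gamma\ge1/C$ whatever the value of $\mu^P(f)$.

**Lemma 3.** For each $k\ge q$ there is a function $\psi$ with $1\le\psi(z)\le e^{\sqrt d|z|}$ such that the functional

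$$\Lambda(r)=\mathbb E[(\psi gr)(Z)]-\sum_iw_i\psi(x_i)r(x_i)$$

satisfies

$$|\Lambda(r)|\le C^kk^{k/2}\|r^\sharp\|\,\varepsilon\qquad(r\in\Pi_k).\tag{7}$$

Moreover, there is a constant $C_1$, independent of $k$, such that for all $p\in\Pi_k$ with $\|p^\sharp\|=1$,

$$\mathbb E\big[(\psi g^2p^2)(Z)\,\mathbf 1_{|Z|\ge\sqrt k}\big]\ge C_1^{-k}\Gamma^2.\tag{8}$$

**Proof:** Put $U=e^{|x|^2/2}(P+\mu^P(f)-f)$. Then $\int_J|U|\,dx\le C\varepsilon$, and by (5),

$$U(x)=\mathbb E[g(Z)e^{x\cdot Z}]-\sum_iw_ie^{x\cdot x_i}.$$

Let $\delta=a/(k+1)$. Let $\chi$ be the convolution of $k+1$ uniform densities on $[-\delta,\delta]^d$, and put $\psi(z)=\int e^{x\cdot z}\chi(x)\,dx$. The density $\chi$ is even and supported in $J$, which gives the bounds on $\psi$.

For $|\alpha|\le k$, let each derivative in $\partial^\alpha\chi$ fall on a different factor. A differentiated factor is a measure of total variation $1/\delta$, and at least one factor is left undifferentiated. So $\|\partial^\alpha\chi\|_\infty\le\delta^{-|\alpha|-d}$. Integration by parts gives $\Lambda(r)=\int_JU\cdot r(-\partial)\chi\,dx$. The coefficients of $r$ are $r_\alpha=k^{-|\alpha|/2}r^\sharp_\alpha$, and (7) follows.

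For (8), apply Lemma 2 to $g^\sharp$ and $p^\sharp$, with the uniform measure on $[1,2]^d$ and probability level $1/4$. On at least half of the cube $\sqrt k\,[1,2]^d$ we get $|gp|\ge C^{-k}\Gamma$. The Gaussian density on that cube is at least $C^{-k}$. □

## 4. Error estimate for chosen inputs

### 4.1 Lower bound

**Theorem 1.**

(a) For all $x_1,\dots,x_m\in X$,

$$\mathcal F(\mathbf x)\ge\exp\big(-2^{1-1/d}N\log N-CN\big).$$

(b) For all $x_1,\dots,x_m\in\mathbb R^d$, we have $\mathcal F(\mathbf x)\ge\exp(-2N\log N-CN)$. When $d=1$, this is attained up to a factor $e^{O(N)}$.

No bound on the coefficients or on the norm of the expansion is assumed.

### 4.2 A difference formula with asymptotically fewest nodes

Call a finite set $\Theta\subset\mathbb R^d$ a *stencil for $\Delta^s$* if there are real weights $\omega_t$ with

$$\sum_{t\in\Theta}\omega_t\,p(t)=(\Delta^sp)(0)\qquad(p\in\Pi_{2s}).\tag{9}$$

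Iterating the usual $(2d+1)$-point Laplacian gives a stencil with about $2^ds^d/d!$ nodes, which is also about the number of equations in (9). The factor $2^d$ can be replaced by 2, and by nothing smaller.

**Theorem 2.** For all $d,s\ge1$, the smallest size $M(d,s)$ of a stencil for $\Delta^s$ satisfies

$$\frac{2s^d}{d!}\le D_s+D_{s-1}\le M(d,s)\le\frac{2(s+2d)^d}{d!}.$$

For example, when $d=s=2$ the construction gives the following formula for $\Delta^2$.

| Nodes | $(0,0)$ | $(\pm1,\pm1)$ | $(\pm2,\pm\sqrt2)$ | $(0,\pm\sqrt6)$ |
|---|---|---|---|---|
| Weight of each node | $16/3$ | $-2$ | $1/2$ | $1/3$ |

### 4.3 Upper bound

A shrunken copy of this stencil is an optimal set of inputs.

**Theorem 3.** There are distinct $x_1,\dots,x_m\in J$, not depending on $P$, such that

$$\mathcal F(\mathbf x)\le\mathcal E^P(f_\infty)\le\exp\big(-2^{1-1/d}N\log N+CN\big).$$

For $d\ge2$, this cannot follow from a worst-case estimate over the unit ball of $\mathcal H_K$. Indeed, take $n=\lfloor N\rfloor$. By (3), the space $e^{-|x|^2/2}\Pi_n$ contains a nonzero $v$ that is orthogonal in $L^2(\nu)$ to any given $m$-dimensional space. Lemma 2, applied on $J$, gives $\|v\|_{L^2(\nu)}^2\ge C^{-n}\|v\|_K^2/n!$. So worst-case estimates stop at the exponent $N\log N$, while Theorem 3 passes it for functions outside $\mathcal H_K$.

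## 5. Optimal error bound of the interpretation distance

We now return to independent inputs, as in [1].

**Theorem 4.** Suppose also that $\nu$ has a bounded density, and let $x_1,x_2,\dots$ be independent with law $\nu$. Almost surely,

$$\lim_{m\to\infty}\frac{\log\mathcal F(\mathbf x)}{N\log N}=\lim_{m\to\infty}\frac{\log\mathcal E^P(f_\infty)}{N\log N}=-1.$$

Combining Theorems 1(a) and 3 gives the main result.

**Theorem 5.** For every dimension and every nonconstant polynomial $P$,

$$\inf_{\mathbf x\in X^m}\mathcal F(\mathbf x)=\exp\big(-2^{1-1/d}N\log N+O(N)\big).$$

These estimates can be inverted. As $L\to\infty$, the number of samples needed to reach interpretation distance $e^{-L}$ is asymptotic to

$$\frac1{d!}\Big(\frac L{\log L}\Big)^d\ \text{ for independent inputs},\qquad\frac{2^{1-d}}{d!}\Big(\frac L{\log L}\Big)^d\ \text{ for the best inputs}.$$

The lower bounds also apply to the sum of the excess risk and the interpretation distance of (2). For that sum they are sharp when $y=P(x)$. In this case (2) tends to $IP$ as $\lambda\to0$, and the proofs below bound $\sup_X|P-IP|^2$ at the same rates.

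## 6. The proof of main results

**Proof of Theorem 1.** We use the notation of Section 3.2.

*Part (b).* Let $n=\lfloor N\rfloor$ and $k=2n+q$. By (3), $D_n>m$, so some $p\in\Pi_n$ with $\|p^\sharp\|=1$ vanishes at all centres. Take $r=gp^2$. Then $\|r^\sharp\|\le\Gamma$, and (8) gives $\Lambda(r)\ge C_1^{-k}\Gamma^2$. By (7) and $\Gamma\ge1/C$,

$$\varepsilon^2\ge\exp(-k\log k-O(k)).\tag{10}$$

This is the lower bound in (b).

For its sharpness when $d=1$, let $(x_i,\gamma_i)$ be the $m$-point Gauss rule for the standard Gaussian law. The rule is exact to degree $2m-1$. Its odd moments vanish, and by the Gauss error formula its even moments are at most the Gaussian ones. Choose $f$ with $w_i=\gamma_i\widetilde P(x_i)$. The calculation leading to (6) gives $\|P-f\|_*\le C$, and (5) gives $T_{2m-1-q}(P-f)=0$. Now apply (4).

*Part (a).* Put $S_\pm=\{i:\pm w_ig(x_i)>0\}$. One of these two sets has at most $m/2$ elements. Let $n=\lfloor2^{-1/d}N\rfloor$. Since $D_n>m/2$, some nonzero $p\in\Pi_n$ vanishes at the centres in that set.

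Suppose the set is $S_+$. Take $k=2n+q$ and $r=gp^2$. Every term $w_i\psi(x_i)r(x_i)$ is nonpositive, so (10) follows as before.

Suppose the set is $S_-$. We reverse the remaining signs by a factor that is nonpositive on $X$ and very large far from $X$. For a constant $H$ to be chosen, put

$$j=\Big\lceil\frac{Hn}{\log n}\Big\rceil,\qquad k=2n+q+2j,\qquad v(z)=\Big(\frac{|z|}R\Big)^{2j}-1,\qquad r=gp^2v,$$

and normalize $\|p^\sharp\|=1$. Since $v(x_i)\le0$, again every term $w_i\psi(x_i)r(x_i)$ is nonpositive. For large $m$ we have $k\le3n$, and the following hold.

- If $|z|\ge\sqrt k$, then $v(z)\ge k^{j/2}\ge e^{Hn/2}$.
- If $|z|\ge R$, then $v(z)\ge0$.
- If $|z|<R$, then $v(z)\ge-1$, $|g(z)p(z)|\le\Gamma$ and $\psi(z)\le e^{\sqrt dR}$.

By (8),

$$\Lambda(r)\ge\Gamma^2\big(C_1^{-3n}e^{Hn/2}-e^{\sqrt dR}\big)\ge\Gamma^2$$

once $H>6\log C_1$ and $m$ is large. Also $\|r^\sharp\|\le\Gamma((dk)^j+1)=\Gamma e^{O(n)}$. So (7) gives (10) again.

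In both cases $k\log k=2n\log n+O(n)=2^{1-1/d}N\log N+O(N)$. □

**Proof of Theorem 2.**

*Lower bound.* Discard the nodes of weight zero. Then $\sum_t\omega_tu(t)v(t)$ is a nondegenerate bilinear form on $\mathbb R^\Theta$.

Suppose $p\ne0$ has degree $k\le s$ and leading form $p_k$. By rotation invariance, the right side of (9) for $p^2|x|^{2(s-k)}$ is a positive multiple of the spherical average of $p_k^2$. So $p$ does not vanish on all of $\Theta$. Thus $\Pi_s$ embeds in $\mathbb R^\Theta$. By (9), its image is orthogonal to that of $\Pi_{s-1}$. Hence $|\Theta|\ge D_s+D_{s-1}$, which is at least $2s^d/d!$ by (3).

*Construction.* On the unit sphere $S^d\subset\mathbb R^{d+1}$, with coordinates $\xi_0,\dots,\xi_d$, define

$$L_{ij}=\xi_i\partial_{\xi_j}-\xi_j\partial_{\xi_i},\qquad A_j=-\sum_{0\le i<j}L_{ij}^2\quad(1\le j\le d).$$

Each $L_{ij}$ generates rotations and is skew-symmetric in $L^2(S^d)$. So each $A_j$ is symmetric and positive semidefinite. The sum $A_1+\dots+A_j$ is invariant under rotations of $(\xi_0,\dots,\xi_j)$. It therefore commutes with all $L_{il}$ with $i<l\le j$, and hence with $A_1,\dots,A_j$. It follows that all the $A_j$ commute.

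Let $W$ consist of the restrictions to $S^d$ of the polynomials of degree at most $s$ that are even in each of $\xi_1,\dots,\xi_d$. Each $L_{ij}^2$ preserves degree and commutes with sign changes of the coordinates, so it preserves $W$. Eliminating $\xi_0^2$ by the equation of the sphere shows that $W$ is spanned by

$$\xi_0^e\,\xi_1^{2\beta_1}\cdots\xi_d^{2\beta_d},\qquad e\in\{0,1\},\quad e+2|\beta|\le s.$$

Thus $\dim W\le2D_{\lfloor s/2\rfloor}$.

The function $\varphi=(2-2\xi_0)^s$ lies in $W$. Write it as a sum of at most $\dim W$ joint eigenfunctions $\varphi_l$, with $A_j\varphi_l=u_{lj}\varphi_l$ and $u_{lj}\ge0$. At the pole $o=(1,0,\dots,0)$, for every multi-index $\beta$,

$$\sum_l\varphi_l(o)\,u_l^\beta=(A^\beta\varphi)(o).\tag{11}$$

Use $x=(\xi_1,\dots,\xi_d)$ as coordinates near $o$. Then $\varphi$ is $|x|^{2s}$ plus terms of higher degree. Also $L_{0j}=\sqrt{1-|x|^2}\,\partial_j$, so

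$$A_j=-\partial_j^2+\Big(|x|^2\partial_j^2+x_j\partial_j-\sum_{1\le i<j}(x_i\partial_j-x_j\partial_i)^2\Big).$$

The operator in parentheses preserves the degree of homogeneous polynomials. Hence (11) is zero when $|\beta|<s$. When $|\beta|=s$, it equals

$$(-1)^s\partial^{2\beta}|x|^{2s}=(-1)^s\frac{s!\,(2\beta)!}{\beta!}=(-1)^s\Delta^sx^{2\beta}.$$

For each $l$ and each choice of signs, place the weight $(-1)^s2^{-d}\varphi_l(o)$ at the point $(\pm\sqrt{u_{l1}},\dots,\pm\sqrt{u_{ld}})$. Add the weights of coincident points. We have just verified (9) for the monomials $x^{2\beta}$. For a monomial with an odd exponent, both sides of (9) vanish. The number of nodes is at most

$$2^{d+1}D_{\lfloor s/2\rfloor}\le\frac{2(s+2d)^d}{d!}.\qquad\square$$

**Proof of Theorem 3.** Let $s=\lfloor2^{-1/d}N\rfloor-2d$. By Theorem 2, there is a set $\Theta$ of exactly $m$ points containing a stencil for $\Delta^s$. The inputs will be $h\Theta$ for a small $h>0$.

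*The limit space.* Let $E=\operatorname{span}\{e^{x\cdot t}:t\in\Theta\}$. Let $V$ be spanned by the lowest nonzero homogeneous Taylor terms of the elements of $E$. Gaussian elimination gives a basis $E_1,\dots,E_m$ of $E$ whose lowest terms $p_1,\dots,p_m$ form a basis of $V$. Their degrees $k_l$ are less than $m$, because $\Pi_{m-1}$ interpolates arbitrary values on $\Theta$.

The space $E$ is closed under differentiation, and hence so is $V$. By (9), the lowest term of $\sum_t\omega_te^{x\cdot t}$ is $|x|^{2s}$. Since $\Delta|x|^{2j}$ is a nonzero multiple of $|x|^{2j-2}$, the space $V$ contains all derivatives of $|x|^{2j}$ for $j\le s$. Put $n=2s-q$. The last expression in (5) now shows that

$$Q_{(k)}\in e^{-|x|^2/2}V\qquad(k\le n,\ Q\in\{P,1\}).\tag{12}$$

*Convergence of interpolation.* The functions $\Phi_l^h(x)=h^{-k_l}e^{-|x|^2/2}E_l(hx)$ form a basis of the span of the $K_{ht}$, $t\in\Theta$. Put $\Phi_l^0=e^{-|x|^2/2}p_l$. The difference $\Phi_l^h-\Phi_l^0$ has only components of degree $k>k_l$. Their norms are at most $B^{k+1}h^{k-k_l}/\sqrt{k!}$, with $B$ independent of $h$ and $k$. Therefore

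$$\sum_k2^k\|(\Phi_l^h-\Phi_l^0)_{(k)}\|_K\to0\qquad(h\to0).\tag{13}$$

For $\|u\|_*<\infty$, the pairing $\langle u,v\rangle=\sum a_\alpha(u)a_\alpha(v)$ satisfies $\langle u,K_t\rangle=u(t)$. So the interpolant $I_hu$ on $h\Theta$ is determined by the equations $\langle I_hu,\Phi_l^h\rangle=\langle u,\Phi_l^h\rangle$.

By (13), the matrix of this system tends to the invertible Gram matrix of the $\Phi_l^0$. The right sides converge uniformly over $\|u\|_*\le1$. We may thus fix $h$, independently of $P$, so that $h\Theta\subset J$ and

$$\|I_hu-I_0u\|_K\le e^{-m^2}\|u\|_*.\tag{14}$$

Here $I_0$ is defined by the limiting system. Since the $p_l$ are homogeneous, $I_0$ acts separately in each degree, as the orthogonal projection onto $e^{-|x|^2/2}V$.

*The error.* Let $Q\in\{P,1\}$. We have $\|Q-I_0Q\|_*\le\|Q\|_*\le C$, and (12) gives $T_n(Q-I_0Q)=0$. By (4) and (14),

$$\sup_X|Q-I_hQ|\le\frac{C^n}{\sqrt{n!}}+Ce^{-m^2}.$$

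Also $\|I_hP\|_K\le\|T_mP\|_K+C\le Cm^{(q+d)/2}$ by (6). Since $n=2^{1-1/d}N+O(1)$, Lemma 1 completes the proof. □

For Theorem 4 we need the following lemma. From now on, constants may also depend on $\eta$.

**Lemma 4.** Under the assumptions of Theorem 4, fix $0<\eta<1$. Almost surely, for all large $m$:

(i) every polynomial $p$ of degree at most $(1-\eta)N$ satisfies $\|p\|\le e^{CN}\max_i|p(x_i)|$;

(ii) there are polynomials $\ell_1,\dots,\ell_m$ of degree at most $(1+\eta)N$ with $\ell_i(x_j)=\delta_{ij}$ and $\|\ell_i\|\le e^{CN}$.

**Proof:** (i) Let $n=\lfloor(1-\eta)N\rfloor$. For large $m$, $D=D_n\le(1-\eta/2)m$. Almost surely, any $D$ of the inputs admit unique interpolation from $\Pi_n$. So $\{p\in\Pi_n:\max_i|p(x_i)|\le1\}$ is a bounded polytope, and $\|p\|$ is largest at a vertex.

Each vertex interpolates values $\pm1$ at some $D$ inputs. This gives at most $\binom mD2^D\le3^m$ candidates. Fix one and condition on its $D$ inputs. If its norm exceeds $(A/\delta)^n$, then by Lemma 2 it lies in the polytope with probability at most $\delta^{m-D}$. With $\delta=6^{-2/\eta}$, the total probability is at most $2^{-m}$. Apply the Borel–Cantelli lemma.

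(ii) For $1\le k\le m$ put $n_k=\lfloor(d!\,k)^{1/d}\rfloor$ and $\kappa_k=k^{1/d}\log(em/k)$. By (3), $D_{n_k}>k$.

*Step 1: every subset has large volume.* For a set $S$ of $k$ indices, consider the vectors $(x_j^\alpha)_{|\alpha|\le n_k}$, $j\in S$. The volume they span is $\operatorname{vol}(S)=\prod h_j$, where $h_j$ is the Euclidean distance of a vector from the span of the earlier ones.

A unit vector orthogonal to the earlier ones defines a polynomial $p$, depending only on the earlier inputs, with $\|p\|\ge1$ and $h_j\ge|p(x_j)|$. Put $\zeta_j=Ah_j^{1/n_k}$. By Lemma 2, the conditional probability of $\zeta_j<\delta$ is at most $\delta$. So the conditional mean of $\zeta_j^{-1/2}$ is at most 2, and

$$\Pr\Big(\prod_{j\in S}\zeta_j<t^k\Big)\le(2\sqrt t)^k.$$

Take $t=\frac14(k/(em))^8$ and use $\binom mk\le(em/k)^k$. The sum of these probabilities over all nonempty $S$ is at most $\sum_{k=1}^m(k/(em))^{3k}\le m^{-2}$.

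So almost surely, for large $m$, every $S$ satisfies $\operatorname{vol}(S)\ge e^{-C_2k\kappa_k}$. Enlarge the constant $C_2$ so that each of the vectors has length at most $e^{C_2\kappa_k}$. By another application of Borel–Cantelli, we may also assume that the inputs are at least $m^{-4}$ apart.

*Step 2: vanishing on most of a subset.* Fix a small $\sigma>0$ and put $\vartheta=e^{-2C_2\kappa_k/\sigma}$. As long as some vector of $S$ is within $\vartheta$ of the span of the other remaining ones, delete it. After $l$ deletions,

$$e^{-C_2k\kappa_k}\le\operatorname{vol}(S)\le\vartheta^le^{C_2k\kappa_k},$$

so $l\le\sigma k$. The remaining inputs have Lagrange polynomials $u_j\in\Pi_{n_k}$ whose coefficient vectors have Euclidean length at most $1/\vartheta$.

The $u_j$, together with $1-\sum u_j$, add up to 1. Given any point $x$, one of them therefore has modulus at least $1/(k+1)$ at $x$. Divide it by its value there. The result has degree at most $n_k$ and norm at most $e^{C_\sigma\kappa_k}$. It equals 1 at $x$, and it vanishes at all but at most $\sigma k+1$ of the inputs in $S$.

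*Step 3: iteration.* Fix $i$. Apply Step 2 with $x=x_i$ to all the other inputs. Apply it again to the inputs at which the product obtained so far is nonzero. Continue while at least $1/\sigma$ inputs remain. After $l$ rounds, at most $(2\sigma)^lm$ remain.

Choose $\sigma$ so small that the total degree is at most $N\sum_{l\ge0}(2\sigma)^{l/d}\le(1+\eta/2)N$. Since $\kappa_k\le CN(k/m)^{1/(2d)}$, the product has norm $e^{O(N)}$.

Fewer than $1/\sigma$ inputs $x_j$ are left. For each of them, multiply by $(x-x_j)\cdot(x_i-x_j)/|x_i-x_j|^2$, which has degree one and norm at most $Cm^4$. This gives $\ell_i$. □

**Proof of Theorem 4.** Fix $\eta$, assume the conclusions of Lemma 4, and put $n_1=\lfloor(1+\eta)N\rfloor$.

*Lower bound.* Take any expansion $f$ and use the notation of Section 3.2, with $j=\lceil(1+2\eta)N/2\rceil$ and $k=2j+q$. Put

$$r_0(z)=g(z)|z|^{2j},\qquad r_1=\sum_ir_0(x_i)\ell_i,\qquad r=r_0-r_1.$$

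Then $r\in\Pi_k$ vanishes at every input. By (8) with $p=1$,

$$\mathbb E[(\psi gr_0)(Z)]\ge C_1^{-k}k^j\Gamma^2.$$

Since $|r_0(x_i)|\le\Gamma R^{2j}$, we have $\|r_1^\sharp\|\le e^{O(N)}k^{n_1/2}\Gamma$. Every $v\in\Pi_k$ satisfies $|v(z)|\le\|v^\sharp\|e^{\sqrt k|z|}$. Hence

$$|\mathbb E[(\psi gr_1)(Z)]|\le e^{O(N)}k^{n_1/2}\Gamma^2.$$

This is negligible, because $j-n_1/2\ge\eta N/2$. Thus $\Lambda(r)\ge\frac12C_1^{-k}k^j\Gamma^2$, while $\|r^\sharp\|\le e^{O(N)}k^j\Gamma$. By (7), uniformly in $f$,

$$\mathcal E^P(f)\ge\exp\big(-(1+2\eta)N\log N-O(N)\big).$$

*Upper bound.* Let $Q\in\{P,1\}$ and $n_2=\lfloor(1+2\eta)N\rfloor$. The functions $v_i(x)=e^{(|x_i|^2-|x|^2)/2}\ell_i(x)$ satisfy $\|v_i\|_K\le e^{O(N)}\sqrt{n_1!}$. The function

$$T_{n_2}Q+\sum_i(Q-T_{n_2}Q)(x_i)\,v_i$$

interpolates $Q$. By (4), the sum has norm at most $e^{O(N)}\sqrt{n_1!/n_2!}=o(1)$. So (6) gives $\|IQ\|_K\le CN^{(q+d)/2}$.

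Now put $u=Q-IQ$ and $n=\lfloor(1-\eta)N\rfloor$. By (4), $|u-T_nu|\le e^{O(N)}/\sqrt{n!}$ on $X$. Since $u$ vanishes at the inputs, a bound of the same form holds there for the polynomial $e^{|x|^2/2}T_nu$. Lemma 4(i) extends this bound to $X$. Therefore $\sup_X|Q-IQ|\le e^{O(N)}/\sqrt{n!}$, and Lemma 1 gives

$$\mathcal E^P(f_\infty)\le\exp\big(-(1-\eta)N\log N+O(N)\big).$$

Finally, $\mathcal F(\mathbf x)\le\mathcal E^P(f_\infty)$. Letting $\eta\to0$ along a sequence completes the proof. □

## 7. Conclusion

For the Gaussian kernel and a polynomial interpretation function, the exponent of the best interpretation distance has been determined in every dimension. It is $N\log N$ for independent inputs and $2^{1-1/d}N\log N$ for the best inputs. The framework of [1] reaches both when interpretability is given enough weight.

Two limitations remain. The optimal inputs constructed here are tightly clustered, and we make no claim about numerical stability. Also, if the centres may lie anywhere in $\mathbb R^d$, our results place the leading constant between $2^{1-1/d}$ and $2$. It equals 2 when $d=1$, and we have not determined it for $d\ge2$.
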